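\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Asymptotic Optimality for Empirical Soft Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study black-box predict-then-optimize, where a reward model is fitted once
and then used to choose between two actions in each new context. Tan and Frazier
proposed fitting the model with the Empirical Soft Regret (ESR), which smooths
the regret with a sigmoid of steepness $k$. Their main theorem states that, for
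$n$ paired observations and $k\ge n^{1/4}\log n$, the fitted model asymptotically
attains the least regret in its class. We give a short proof whose only external
ingredient is Hoeffding's inequality. The idea is to round the fitted model's
margin \emph{upward} into a finite set. This cannot increase the training loss,
so no Lipschitz estimate or uniform convergence over the model class is needed.
The proof covers every $k\ge n^{1/4}\log n$ with one explicit bound, whereas the
original argument is carried out for $k=n^{1/4}\log n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In predict-then-optimize, a model predicts the reward of each action and the
decision-maker takes the action with the highest prediction. Such a model is
judged by its regret, the reward lost by following it. Regret is a step function
of the predictions, so gradient-based training needs a substitute for it. For
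binary actions, \citet{tan2024} replace the step by a sigmoid of steepness $k$
and call the result the Empirical Soft Regret (ESR). Their main theorem says that
ESR minimization on paired data is asymptotically optimal within the model class.

Their proof passes through an auxiliary minimizer of the expected soft regret and
splits the excess regret into four terms. To bound these, it proves that the
empirical soft regret converges uniformly over the class, using a further
three-term split and the Lipschitz constant of the sigmoid. Replacing the class
by a cover of radius $\alpha$ then costs $k\alpha$, which has to be balanced
against the other errors. This cost also limits the argument. For $k=e^n$, which
the theorem allows, $\alpha$ must be so small that the assumed covering bound
makes the union bound vacuous.

We use the monotonicity of the sigmoid instead. Moving every prediction slightly
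toward the correct action cannot increase the training loss, whatever $k$ is. If
the fitted model is rounded in this direction, it still does at least as well on
the sample as the best model in the class. Its rounded version belongs to a fixed
finite set, so Hoeffding's inequality carries this one comparison over to the
population. There, a single estimate handles both rounding and smoothing, since
both matter only where the two predicted rewards are nearly tied.

We discuss earlier work in \S\ref{sec:related} and fix the setting in
\S\ref{sec:model}. In \S\ref{sec:method} we express the loss in terms of margins.
The theorem is stated in \S\ref{sec:theory}, and \S\ref{sec:conc} closes with
open directions. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Related Work}
\label{sec:related}

Three lines of work bear on our argument. Table~\ref{tab:rel} lists them, and the
subsections say what we take from each.

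\begin{table}[ht]
\centering
\begin{tabular}{|c|c|}
\hline
Area & Relation to this paper\\
\hline
Predict-then-optimize & Source of the loss, the theorem and its first proof\\
Smoothed maximum score & Separate treatment of near-ties\\
Bracketing and margin bounds & One-sided approximation; covers at the margin scale\\
\hline
\end{tabular}
\caption{Earlier work and its role here.}
\label{tab:rel}
\end{table}

\subsection{Predict-then-optimize}

The closest work is \citet{tan2024}, which contains the only earlier proof of the
theorem that we know of. We keep its notation and three of its devices: a
sup-norm cover, Hoeffding's inequality with a union bound, and a split of the
contexts at predicted gap $n^{-1/4}$. We assume none of its intermediate results.
Our contribution is to combine these devices through one-sided rounding, which
removes the auxiliary minimizer, the uniform convergence step and the Lipschitz
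estimate.

Best-in-class guarantees are also known for other smoothed losses, under other
assumptions. \citet{gupta2024} analyze finite-difference surrogates under a
density condition, using either Lipschitz contraction or a VC-type dimension.
\citet{aubin2024} analyze randomly perturbed policies, with an estimation error
that grows as the smoothing is reduced. Both proceed through uniform deviation
bounds over the model class.

\subsection{Smoothed Maximum Score}

\citet{horowitz1992} smoothed the indicator in the maximum score estimator, and
\citet{crippa2024} applies the same strategy to threshold policies. Comparing a
smoothed objective with the unsmoothed one by setting aside observations near the
decision boundary is a standard step in this literature.

\subsection{Bracketing and Margin Bounds}

Bounding a family of losses from one side by finitely many functions is a
classical idea. It appears in the consistency proof of \citet{wald1949} and in
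laws of large numbers proved by bracketing
\citep[see][Chapter~II]{pollard1984}. Covering a class at a scale proportional to
the margin is familiar from classification \citep{bartlett1998}. Our rounding is
an application of these two ideas, and we claim no novelty for either.

\section{Model}
\label{sec:model}

Action $x\in\{0,1\}$ in context $w\sim\mathcal W$ earns the reward $f(x,w)$. The
data are paired: for independent contexts $w_1,\dots,w_n\sim\mathcal W$, we see
both $f(0,w_i)$ and $f(1,w_i)$.\footnote{As in the proof of \citet{tan2024}, $n$
counts pairs. If it counts individual observations, apply Theorem~\ref{thm:main}
with $n/2$ in place of $n$; the condition on $k$ still holds.} A model
$\hat f_\theta$, $\theta\in\Theta$, selects an action $\hat x_\theta(w)$
maximizing $\hat f_\theta(\cdot,w)$, with any rule for ties. All functions of $w$
are assumed measurable. The regret and expected regret of the model are
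\[
R_\theta(w):=\max_{x\in\{0,1\}}f(x,w)-f(\hat x_\theta(w),w),
\qquad r(\theta):=\E_{w\sim\mathcal W}R_\theta(w).
\]

\section{Methodology}
\label{sec:method}

Define the true gap, the predicted gap and the \emph{margin} by
\[
\delta(w):=f(1,w)-f(0,w),\quad
\delta_\theta(w):=\hat f_\theta(1,w)-\hat f_\theta(0,w),\quad
m_\theta(w):=\sgn(\delta(w))\,\delta_\theta(w).
\]
We set $\sgn 0:=1$, so that $|m_\theta|=|\delta_\theta|$. This convention has no
effect on the losses below, which vanish where $\delta=0$. A wrong action costs
$|\delta(w)|$, so $0\le R_\theta\le|\delta|$ everywhere, and
\begin{equation}
\label{eq:regret}
R_\theta(w)=|\delta(w)|\,\mathbf 1\{m_\theta(w)<0\}
\qquad\text{whenever } m_\theta(w)\ne0.
\end{equation}

For $k>0$ and any real function $g$ of the context, put
\[
\ell_g(w):=\frac{|\delta(w)|}{1+e^{k g(w)}},\qquad
\hat s(g):=\frac1n\sum_{i=1}^n\ell_g(w_i),\qquad
s(g):=\E_{w\sim\mathcal W}\,\ell_g(w).
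\]
On paired data, the ESR loss of $\theta$ is exactly $\hat s(m_\theta)$. Observe
that $\hat s$ is nonincreasing: if $g\ge m_\theta$ pointwise, then
$\hat s(g)\le\hat s(m_\theta)$. The proof rounds $m_\theta$ up to such a $g$.
This function is used only in the analysis, so it may depend on the unknown $f$
and need not be the margin of any model in the class.

\section{Theory}
\label{sec:theory}

We use the three assumptions of \citet{tan2024}, the second in a weaker form. The
first bounds the cost of a mistake.

\begin{assumption}
\label{as:bounded}
For some $\Delta>0$, we have $|\delta(w)|\le\Delta$ for all $w$.
\end{assumption}

The second limits the size of the class. An $\alpha$-cover is a set
$C\subseteq\Theta$ such that each $\theta\in\Theta$ has some $c\in C$ with
$\|\hat f_\theta-\hat f_c\|_\infty\le\alpha$. Let $N_\Theta(\alpha)$ be the least
size of an $\alpha$-cover.

\begin{assumption}
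\label{as:cover}
$\log N_\Theta(\alpha)=O(\alpha^{-2})$ as $\alpha\to0$.
\end{assumption}

Tan and Frazier state the stronger condition $N_\Theta(\alpha)=O(\alpha^{-2})$,
while their proof works with the logarithmic one. Assumption~\ref{as:cover}
includes both. The third assumption says that near-ties are uniformly rare.

\begin{assumption}
\label{as:ties}
$\eta_n:=\sup_{\theta\in\Theta}\Prob\big(|\delta_\theta(w)|<n^{-1/4}\big)\to0$ as
$n\to\infty$.
\end{assumption}

Our bound is expressed through
\[
\varepsilon_n:=2\eta_n+\frac{2}{\sqrt n}
+\sqrt{\frac{2\log N_\Theta(n^{-1/4}/8)}{n}}.
\]
By Assumptions~\ref{as:cover} and~\ref{as:ties},
$\varepsilon_n=2\eta_n+O(n^{-1/4})\to0$.

\begin{theorem}[Tan and Frazier's theorem, with an explicit bound]
\label{thm:main}
Suppose Assumptions~\ref{as:bounded}--\ref{as:ties} hold, and let $\theta^*$
minimize $r$ over $\Theta$. Let $n\ge2$, $k\ge n^{1/4}\log n$ and $t>0$. With
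probability at least $1-e^{-nt^2/2}$, every minimizer $\hat\theta$ of the ESR
loss satisfies
\[
0\le r(\hat\theta)-r(\theta^*)\le\Delta(\varepsilon_n+t).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The original statement is that
$|r(\hat\theta)-r(\theta^*)|\to0$ with probability tending to one exponentially.
It follows whether the tolerance is taken to shrink or to be fixed.
\begin{itemize}
\item \emph{Shrinking tolerance.} Take $t=n^{-1/12}$. The excess regret is at
most $\Delta(\varepsilon_n+n^{-1/12})\to0$, except with probability at most
$\exp(-n^{5/6}/2)$. This is the sense used in the original proof, which reports
failure probability $O(\exp(-n^{1/6}))$.
\item \emph{Fixed tolerance $\epsilon>0$.} Take $t=\epsilon/(2\Delta)$. Once
$\varepsilon_n\le t$, the excess regret is at most $\epsilon$, except with
probability at most $\exp(-n\epsilon^2/(8\Delta^2))$.
\end{itemize}

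One might ask for a shrinking tolerance together with a failure exponent that is
linear in $n$. The next result, which the proof of the theorem does not use,
shows that the assumptions do not allow this.

\begin{proposition}
\label{prop:sharp}
There is an instance satisfying Assumptions~\ref{as:bounded}--\ref{as:ties}, with
$N_\Theta(\alpha)=O(\log(1/\alpha))$, that has the following property. For every
$c>0$ there is $\epsilon>0$ such that, for all $n\ge1$ and $k>0$, with
probability at least $e^{-cn}$ every ESR minimizer has excess regret at least
$\epsilon$.
\end{proposition}

\section{Conclusion and Future Work}
\label{sec:conc}

Rounding margins upward reduces the asymptotic optimality of ESR to Hoeffding's
inequality for a finite set of functions. The argument uses only that the sigmoid
is monotone, takes values in $[0,1]$, and is close to a step away from zero. This
is why it needs no upper limit on $k$.

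Like the original theorem, ours concerns paired data and two actions. Tan and
Frazier raise the extensions to unpaired data and to larger action sets. For the
first, nearest-neighbor matching makes the terms of the loss dependent, so the
concentration step would have to change.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

We use the following case of \citet[Theorem~2]{hoeffding1963}: if
$X_1,\dots,X_n$ are i.i.d.\ with values in $[-\Delta,\Delta]$ and $u>0$, then
$\Prob\big(\E X_1>\frac1n\sum_iX_i+\Delta u\big)\le e^{-nu^2/2}$.

\begin{proof}
Put $\rho:=n^{-1/4}$ and $N:=N_\Theta(\rho/8)$.

\medskip\noindent\emph{Step 1: round the margins up.}
Fix a $(\rho/8)$-cover $C$ of size $N$, and let $G:=\{m_c+\rho/4:c\in C\}$. If
$\|\hat f_\theta-\hat f_c\|_\infty\le\rho/8$, then $|m_\theta-m_c|\le\rho/4$
everywhere. Hence each $\theta\in\Theta$ has some $g\in G$ with
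\begin{equation}
\label{eq:round}
m_\theta\le g\le m_\theta+\rho/2 .
\end{equation}

\medskip\noindent\emph{Step 2: compare with the true regret.}
Let $\theta\in\Theta$, and let $g$ be any function satisfying \eqref{eq:round}.
At a context where $|m_\theta|\ge\rho$, the value of $g$ has the sign of
$m_\theta$ and $|g|\ge\rho/2$. There \eqref{eq:regret} gives
\[
|\ell_g-R_\theta|=\frac{|\delta|}{1+e^{k|g|}}
\le\Delta e^{-k\rho/2}\le\Delta n^{-1/2}.
\]
The remaining contexts have probability at most $\eta_n$, and both $\ell_g$ and
$R_\theta$ lie in $[0,\Delta]$. Therefore
\begin{equation}
\label{eq:bias}
|s(g)-r(\theta)|\le b:=\Delta\big(\eta_n+n^{-1/2}\big).
\end{equation}

\medskip\noindent\emph{Step 3: apply Hoeffding's inequality on $G$.}
Let $u:=t+\sqrt{2(\log N)/n}$. The functions $\ell_g-\ell_{m_{\theta^*}}$,
$g\in G$, take values in $[-\Delta,\Delta]$ and do not depend on the sample. By a
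union bound, except with probability at most $Ne^{-nu^2/2}\le e^{-nt^2/2}$,
\begin{equation}
\label{eq:hoeffding}
s(g)-s(m_{\theta^*})\le\hat s(g)-\hat s(m_{\theta^*})+\Delta u
\qquad\text{for all }g\in G.
\end{equation}
Suppose \eqref{eq:hoeffding} holds. Given an ESR minimizer $\hat\theta$, choose
$g\in G$ satisfying \eqref{eq:round} for $\hat\theta$. Since $\hat s$ is
nonincreasing,
\[
\hat s(g)\le\hat s(m_{\hat\theta})\le\hat s(m_{\theta^*}),
\]
so $s(g)-s(m_{\theta^*})\le\Delta u$. Applying \eqref{eq:bias} to the pairs
$(\hat\theta,g)$ and $(\theta^*,m_{\theta^*})$ now yields
\[
0\le r(\hat\theta)-r(\theta^*)\le s(g)-s(m_{\theta^*})+2b
\le\Delta u+2b=\Delta(\varepsilon_n+t).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Let $\Prob(w=j)=2^{-j}$ for $j=1,2,\dots$, and let $f(x,w)=x$, so that
$\delta\equiv1$. Take $\Theta=\{1,2,\dots\}\cup\{\infty\}$, with
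$2^{-\infty}:=0$, and set
\[
\hat f_\theta(0,w):=0,\qquad
\hat f_\theta(1,w):=(-1)^{\mathbf 1\{w=\theta\}}\,(1+2^{-\theta})\,2^{-w}.
\]
Model $\theta$ errs only at $w=\theta$, so $r(\theta)=2^{-\theta}$ and
$\theta^*=\infty$. Since
$\|\hat f_\theta-\hat f_\infty\|_\infty\le3\cdot2^{-\theta}$, we have
$N_\Theta(\alpha)=O(\log(1/\alpha))$. Since $|\delta_\theta(w)|\ge2^{-w}$, we
have $\eta_n\le2n^{-1/4}$. Thus all three assumptions hold.

Suppose the context $j$ is absent from the sample. Then $m_j(w_i)>m_\theta(w_i)$
for all $i$ and all $\theta>j$, so $\hat s(m_j)<\hat s(m_\theta)$ for those
$\theta$. Hence ESR minimizers exist, all lie in $\{1,\dots,j\}$, and all have
excess regret at least $2^{-j}$. A given $j$ is absent with probability
$(1-2^{-j})^n$. It remains to choose $j$ with $1-2^{-j}\ge e^{-c}$ and take
$\epsilon=2^{-j}$.
\end{proof}

\end{document}
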